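# Label Complexity of an Adversarial Weak Supervision Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balsubramani-Freund (BF) model combines $p$ rules-of-thumb using unlabeled data and estimates of the rules' accuracies. Under log loss it is known to be consistent. We ask how many labeled points the estimates require, and find a sharp threshold at $p^{(1+o(1))p}$. Above it, BF is close to the best prediction in its family on every dataset. Below it, every method that reads the labeled data through per-rule confusion counts is, in the worst case, essentially no better than a coin flip. This holds even when the labels are a noiseless weighted vote of the rules. Independence does not remove the difficulty: for independent rules that each vote on a fraction $q$ of the data, the cost of a small constant error is $\tilde\Theta(p)+(1/q)^{\Theta(1/q)}$ labels. If the method is also told which points were labeled, $O(p)$ labels suffice in a well-specified model.

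## 1 Introduction

A typical Weak Supervision problem provides points $X=\{x_1,\dots,x_n\}$ and $p$ rules-of-thumb, each of which votes for a label or abstains. An expert labels $v$ random points, and each rule is scored against those labels. The scores and the rules' votes are then used to label all of $X$. How large must $v$ be?

An and Dasgupta (2024) analyze an adversarial way of using the scores. The BF model collects the labelings that agree with the estimated accuracies and predicts the one of maximum entropy. They prove that this prediction converges to the best member $g^*$ of an exponential family $\mathcal G$. Their error bound is the width of the accuracy intervals times the norm of $g^*$'s weights. That norm is unknown and can be infinite, so the bound does not give a number of labels.

One might expect the number to be small. BF is a form of logistic regression with $p+1$ parameters, the exact accuracies determine $g^*$, and each accuracy is easy to estimate. We show that the number can be enormous. The same holds for every *table method*, meaning one that sees all votes on $X$ but only each rule's confusion counts on the labeled sample. Our results are for two classes.

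1. (Upper bound) On every dataset, BF gets close to $g^*$ with $p^{p+O(1)}$ labels.
2. (Matching lower bound) With at most $p^{(1-\zeta)p}$ labels, for any fixed $\zeta>0$, the worst-case loss of every table method is at least $\log 2-o(1)$.
3. (Independent rules) For $p\ge 1/q$ independent rules of coverage $q$, both BF and the best table method need $\tilde\Theta(p)+(1/q)^{\Theta(1/q)}$ labels to reach a small constant error.
4. (Comparisons) The cost is polynomial under the Dawid-Skene model. It is linear in $p$ for a method that knows which points were labeled.

The threshold is much larger than $3^p$, the number of ways the rules can vote.

## 2 Related Work

The adversarial approach is due to Balsubramani and Freund (2015). Related methods include those of Arachie and Huang (2021), Mazzetto et al. (2021) and Álvarez et al. (2025). Our starting inequality is from An and Dasgupta (2024), and has a precursor in Dudík et al. (2004). Learning from feature-label means together with unlabeled data also appears in Quadrianto et al. (2009) and Patrini et al. (2014). The guarantees in the last four papers depend on a weight norm. Straszak and Vishnoi (2019) bound the norms of near-optimal maximum entropy weights, and our general upper bound is an elementary result of that kind.

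Accuracies are the Chow parameters of the labeling. For uniformly distributed non-abstaining rules, De et al. (2014) show that precision $\delta^{O(\log^2(1/\delta))}$ determines a weighted vote to error $\delta$. Servedio (2007) and Diakonikolas and Servedio (2009) construct low-weight approximations, the latter also for product distributions of constant bias. We borrow their division of weights into a head and a tail. Our concern is log loss and coverage tending to zero.

Weighted votes can need weights as large as $p^{(1/2+o(1))p}$, and never need more (Muroga et al., 1961; Håstad, 1994; Alon and Vũ, 1997). By duality, *adversarially perturbed* accuracies can be uninformative on specially chosen datasets. Daniely and Feldman (2019) prove exponential lower bounds in this spirit for non-adaptive statistical queries. These facts do not settle our question, since exact counts from one shared sample carry information that perturbation destroys. They also do not concern independent rules.

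We handle exact counts with a masking argument, which uses the contraction of conditional expectations given a sum (compare Dembo et al., 2001). We handle independent rules by chaining Alon-Vũ matrices to a priority list, whose doubling effect is familiar from Beigel (1994).

## 3 Setup

Labels are $y\in\{-1,1\}$. Rule $j$ votes $h_j(x)\in\{-1,0,1\}$, where $0$ is an abstention. Write $h=(h_1,\dots,h_p)$ and $h_0=1$. Expectations are over a uniform point of $X$, and $\mu$ is the resulting law of $h$. Any $\mu$ with rational probabilities comes from a dataset, which can be made as large as we like by repeating points.

A labeling $\eta:X\to[-1,1]$ gives the conditional mean of $y$. Define the *moments* and *coverages*
$$m_j(\eta)=\mathbb E[\eta h_j],\qquad q_j=\Pr(h_j\ne0),\qquad 0\le j\le p .$$
Rule $j$ has accuracy $\frac12+m_j/(2q_j)$, and $m_0$ encodes the class frequencies. Let $H(\eta)$ be the entropy and $d(\eta,g)$ the KL divergence, both *averaged* over $X$. Pinsker's inequality gives $d(\eta,g)\ge\frac12\|\eta-g\|^2$, where $\|\cdot\|$ is the $L^2$ norm.

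For $\theta\in\mathbb R^{p+1}$, set
$$s_\theta=\theta_0+\sum_{j=1}^p\theta_jh_j,\qquad g^{(\theta)}=\tanh(s_\theta/2).$$
Let $\mathcal G$ be the closure of $\{g^{(\theta)}\}$. It contains every weighted vote $\operatorname{sign}(s_\theta)$.

We use a standard fact (Della Pietra et al., 1997). For every $\eta$, exactly one $g^*\in\mathcal G$ has the same moments as $\eta$, and it maximizes $H$ among all labelings with those moments. Since $\mathcal G$ is compact, $g^*$ depends continuously on the moments. The *approximation uncertainty* of a prediction $g$ is $d(g^*,g)$.

## 4 Learning from Confusion Tables

Draw $v$ points independently and uniformly from $X$, and label them according to $\eta$. The *table* of rule $j$ counts how often each (vote, label) pair occurs in this sample. A **table method** is any randomized map from the $p$ tables and the votes on $X$ to a prediction $g$. Examples are BF and a Dawid-Skene E step with estimated confusion matrices.

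A method **reaches $\delta$** on $\mu$ with $v$ labels if, for every $\eta\in\mathcal G$, it has $d(\eta,g)\le\delta$ with probability at least $2/3$. Our lower bounds therefore hold with zero model uncertainty. The upper bounds in Theorems 3 and 6 also hold for arbitrary $\eta$, as bounds on $d(g^*,g^{bf})$.

We run BF with Bernstein intervals. The tables determine the sample means $\hat m_j$ of $yh_j$. Put $\tau=\log(6(p+1))$ and
$$\epsilon_j=\sqrt{2q_j\tau/v}+2\tau/v,\qquad P=\{z:|m_j(z)-\hat m_j|\le\epsilon_j\text{ for all }j\}.$$
With probability at least $2/3$, $\eta\in P$. The prediction $g^{bf}$ maximizes $H$ over $P$.

## 5 Statistical Analysis of Table Methods

Complete proofs are in the Appendix.

### 5.1 BF Needs at Most About $p^p$ Labels

We begin with An and Dasgupta's bound, in our notation.

**Lemma 1.** *If $\eta\in P$, then for every $\theta$,*
$$d(g^*,g^{bf})\le d(g^*,g^{(\theta)})+\sum_{j=0}^p\epsilon_j|\theta_j|.$$

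So it suffices to approximate $g^*$ with moderate weights. Let $\Gamma_p=(p+1)^{(p+3)/2}$.

**Lemma 2.** *For every $\theta$ and $R>0$, there is $\theta'$ with $\|\theta'\|_1\le\Gamma_pR$ such that $s_\theta$ and $s_{\theta'}$ agree on $\{-1,0,1\}^p$ after both are clipped to $[-R,R]$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for all $p\ge2$, $\delta\in(0,1)$ and $\mu$, BF reaches $\delta$ whenever*
$$v\ge p^{\,p+C}\,\delta^{-2}\log^2(2/\delta).$$

### 5.2 Tables Hide Small Differences in Accuracy

Suppose a few rules decide the label whenever they vote. On those points the other rules' votes are noise. The tables add this noise to the informative counts, and the next lemma bounds how much information survives.

Split the votes as $h=(a,u)$ and call $a$ the *mask*. Let $f$ and $g$ be labelings that are functions of $h$. Assume the following.

* Given any $a\ne0$, the vector $u$ has a fixed product law $\nu$, whose support contains that of $\mu(0,\cdot)$.
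* On $\{a\neq0\}$, $f$ and $g$ equal the same $\pm1$-valued function of $a$. For each sign $y$, $\Pr(a\ne0,\ f=y)=\pi>0$.

Define
$$D(u)=\frac{\mu(0,u)}{\nu(u)}\,\big(f(0,u)-g(0,u)\big).$$
Let $D=\sum_rD_r$ be its orthogonal decomposition in $L^2(\nu)$, where $D_r$ collects the terms that involve exactly $r$ rules.

**Lemma 4.** *Suppose $D_0=0$, and let $M=\pi v/2$. The total variation distance between the joint laws of the $p$ tables under $f$ and under $g$ is at most*
$$v\big(\|D_1\|M^{-1/2}+\|D\|M^{-1}\big).$$
*If also $D_2=0$, then $M^{-1}$ can be replaced by $M^{-3/2}$.*

Only the first term grows with $v$. In our applications it depends only on the difference between the accuracies.

### 5.3 No Table Method Does Better

**Theorem 5.** *Fix $\zeta\in(0,1)$ and $\delta<\log2$, and let $p$ be large enough. For every $v\le p^{(1-\zeta)p}$ there is a $\mu$ on which no table method reaches $\delta$ with $v$ labels. This remains true if $\eta$ is promised to be a $\pm1$-valued weighted vote.*

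Predicting a fair coin always reaches $\log2$. Theorems 3 and 5 thus show that the best worst-case guarantee falls from $\log2$ to $0$ at $v=p^{(1+o(1))p}$, and that BF attains this threshold.

The proof uses an *amplifier* of size $K$ and gain $\Lambda$. This is a list of linearly independent vectors $c_1,\dots,c_K\in\{-1,0,1\}^K$, with probability weights $\lambda_i$, such that
$$\sum_i\lambda_ic_i=e_1/\Lambda .$$
Linear independence gives a vector $w$ with $w\cdot c_i>0$ for all $i$. The opposite labelings $\pm\operatorname{sign}(w\cdot u)$ of the points $\pm c_i$ then have almost equal moments. A small mask hides the difference.

### 5.4 For Independent Rules, Coverage Sets the Cost

The rules in Theorem 5 are highly dependent, and its dataset varies with $v$. Neither feature is needed for a superexponential lower bound.

Call the rules *independent* if $\mu$ is a product law under which rule $j$ votes for each class with probability $q_j/2$. Write $\mu_{p,q}$ when all $p$ coverages equal $q$.

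**Theorem 6.** *There are absolute constants $\delta_0,\bar q>0$ such that the following hold.*

*(a) For all $\delta\in(0,1)$, $p\ge2$ and $q\in(0,1]$, BF reaches $\delta$ on $\mu_{p,q}$ whenever*
$$v\ge C_\delta\,p\log p+(2/q)^{C_\delta/q},$$
*where $C_\delta$ depends only on $\delta$.*

*(b) If $q\le\bar q$ and $p\ge1/q$, no table method reaches $\delta_0$ on $\mu_{p,q}$ with any*
$$v\le\max\{p/10,\ (1/q)^{1/(9q)}\}.$$

*(c) There are $p$ independent rules, with unequal coverages, on which no table method reaches $\delta_0$ with any $v\le p^{(1-o(1))p}$.*

Independent rules that never abstain therefore need only $O_\delta(p\log p)$ labels. Rules of coverage $1/p$ need $p^{\Theta(p)}$.

The difficulty in (b) is that we can no longer choose the probabilities of vote patterns. The patterns of a large amplifier are far too rare to affect the loss directly. We therefore chain amplifiers. Changing labels on the rare patterns of one stage shifts an accuracy in the next stage. That shift is cancelled by a larger change on more common patterns, and so on. At the end a constant amount of label mass has changed, while the accuracies have moved by only $q^{\Omega(1/q)}$.

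## 6 Comparison to Probabilistic Approaches

Two consequences of standard tools help locate the source of the cost. First, the independence in Theorem 6 differs from independence *given the label*, which is assumed by Dawid and Skene (1979).

**Lemma 7.** *Suppose $(\mu,\eta)$ comes from a one-coin Dawid-Skene model in which abstention is independent of the label. For $\delta\le1/2$, BF has $d(\eta,g^{bf})\le\delta$ with probability at least $2/3$ using $O(p^2\delta^{-2}\log^3(p/\delta))$ labels.*

Second, the information that the tables lack does not depend on the labels at all.

**Lemma 8.** *For every $\mu$ and $\delta\le1/2$, some method that sees the tables and the list of sampled points, without their individual labels, reaches $\delta$ with $O(p\,\delta^{-1}\log(1/\delta))$ labels.*

The logistic likelihood has a linear term, computed from the accuracies, and a log-partition term. Ordinary logistic regression evaluates both on the same sample, so much of their sampling noise cancels. BF evaluates the second term on all of $X$ and loses this cancellation.

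## 7 Discussion

BF's consistency can take superexponentially many labels to appear. In the worst case, tighter intervals or a different aggregation rule cannot prevent this, because the information is already missing from the tables. Low coverage alone is enough to cause the problem. Keeping a record of which points were labeled removes it when $\eta\in\mathcal G$.

These are worst-case statements, and we do not claim that common benchmarks are hard. The threshold in Theorems 3 and 5 is sharp for every nontrivial $\delta$. Theorem 6(a,b) determines the exponent only up to a constant factor, and the $\delta_0$ given by our proof is very small.

# Appendix

## A Appendix Overview

* Section B proves the general upper bound (Lemmas 1 and 2, Theorem 3).
* Section C proves the masking bound (Lemma 4).
* Section D proves the general lower bound (Theorem 5).
* Sections E and F prove the bounds for independent rules (Theorem 6).
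* Section G proves the comparisons (Lemmas 7 and 8).

We use two elementary facts. First, let $\mathrm{kl}(s,s')$ be the KL divergence between two label distributions with log-odds $s$ and $s'$. It is at most their cross entropy, so
$$\mathrm{kl}(s,s')\le1+|s'|,\qquad\text{and}\qquad \mathrm{kl}(s,s')\le e^{-|s'|}+|s'|e^{-|s|}\ \text{ if } \operatorname{sign}s=\operatorname{sign}s'. \tag{1}$$

Second is the *two-point argument*. Suppose $f,g\in\mathcal G$, no prediction is within divergence $\delta$ of both, and their tables have total variation distance below $1/3$. Then no table method reaches $\delta$.

## B Proofs of Lemmas 1 and 2 and Theorem 3

**Proof of Lemma 1.** Let $\mathrm{CE}$ be the average cross entropy. For any labeling $z$,
$$\mathrm{CE}(z,g^{(\theta)})=\mathbb E\log\big(2\cosh(s_\theta/2)\big)-\tfrac12\theta\cdot m(z).$$
By Theorem 1 of An and Dasgupta (2024), $\mathrm{CE}(z,g^{bf})\le H(g^{bf})$ for all $z\in P$. Since $g^*$ has the moments of $\eta$, it lies in $P$. Hence
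$$\mathrm{CE}(g^*,g^{bf})\le H(g^{bf})\le\mathrm{CE}(g^{bf},g^{(\theta)})=\mathrm{CE}(g^*,g^{(\theta)})+\tfrac12\theta\cdot\big(m(g^*)-m(g^{bf})\big).$$
The $j$th moments differ by at most $2\epsilon_j$. Subtract $H(g^*)$. ∎

**Proof of Lemma 2.** For each $h\in\{-1,0,1\}^p$, impose one constraint on $\theta'$:

* $s_{\theta'}(h)=s_\theta(h)$ if $|s_\theta(h)|<R$;
* $s_{\theta'}(h)\ge R$ if $s_\theta(h)\ge R$;
* $s_{\theta'}(h)\le-R$ if $s_\theta(h)\le-R$.

This polyhedron contains $\theta$. It contains no line, since the vectors $(1,h)$ span $\mathbb R^{p+1}$. It therefore has a vertex $\theta'$. The vertex solves a nonsingular system with coefficients in $\{-1,0,1\}$ and right-hand sides in $[-R,R]$. Cramer's rule and Hadamard's inequality give $|\theta'_j|\le(p+1)^{(p+1)/2}R$. ∎

**Proof of Theorem 3.** First suppose $g^*=g^{(\theta)}$. Apply Lemma 2 with $R=2\log(4\Gamma_p/\delta)$. At each point the two scores either agree, or share a sign and have magnitude at least $R$. By (1) and $Re^{-R/2}\le1$,
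$$d(g^*,g^{(\theta')})\le(1+\Gamma_pR)e^{-R}\le\delta/2 .$$
The bound on $\|\theta'\|_1$ does not depend on $\theta$, so by compactness such a $\theta'$ exists for every $g^*\in\mathcal G$.

For $v\ge\tau$, all $\epsilon_j$ are at most $4\sqrt{\tau/v}$. Lemma 1 then gives the claim once $v\ge64\tau\Gamma_p^2R^2/\delta^2$. ∎

## C Proof of Lemma 4

Let $F$ be a $[0,1]$-valued function of the tables. Change the labeling from $f$ to $g$ one sampled point at a time. Consider one such step. Let $F_y(u)$ be the expectation of $F$ when the point being changed has votes $(0,u)$ and label $y$. Since $f=g$ wherever $a\ne0$, the step changes $\mathbb EF$ by
$$\tfrac12\big|\mathbb E_\nu[DF_{+1}]-\mathbb E_\nu[DF_{-1}]\big|$$
in absolute value.

Fix $y$. Call another sampled point *masking* if it has $a\neq0$ and label $y$. The number $N$ of masking points is $\mathrm{Binomial}(v-1,\pi)$, whichever labeling each point uses. Condition on the mask votes and labels of all the other points, and on the $u$-votes of those that are not masking.

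In the expectation $\mathbb E_\nu[DF_y]$, what remains is $N+1$ independent draws from $\nu$: the argument $u$ of $D$, and the votes of the masking points. All of them carry label $y$. The tables depend on them only through $S=(S_j)_j$, where $S_j$ is the histogram of rule $j$'s votes on these $N+1$ points. The conditional expectation of $DF$ is therefore at most $\|\mathbb E[D(u)\mid S]\|$ in absolute value.

For each rule, choose an orthonormal basis of functions of its vote that includes the constant $1$. Products of these functions form an orthonormal basis of $L^2(\nu)$. The rules are independent and the points are exchangeable, so
$$\mathbb E\Big[\prod_j\phi_j(u_j)\ \Big|\ S\Big]=\prod_j\bar\phi_j ,$$
where $\bar\phi_j$ is the average of $\phi_j$ over the $N+1$ points. These products are again orthogonal. One with $r$ nonconstant factors has squared norm $(N+1)^{-r}$. Hence
$$\|\mathbb E[D\mid S]\|^2=\sum_r\frac{\|D_r\|^2}{(N+1)^r},\qquad\text{so}\qquad \|\mathbb E[D\mid S]\|\le\frac{\|D_1\|}{(N+1)^{1/2}}+\frac{\|D\|}{N+1}.$$
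If $D_2=0$, the last denominator can be replaced by $(N+1)^{3/2}$.

Finally,
$$\mathbb E(N+1)^{-2}\le2\,\mathbb E\frac1{(N+1)(N+2)}\le\frac2{v(v+1)\pi^2}\le M^{-2}.$$
Jensen's inequality gives $\mathbb E(N+1)^{-r/2}\le M^{-r/2}$ for $1\le r\le4$. Sum over the $v$ steps. ∎

## D Proof of Theorem 5

### D.1 Large Amplifiers

Alon and Vũ (1997) prove that the largest possible absolute value of an entry in the inverse of an invertible $K\times K$ zero-one matrix is $K^{(1/2+o(1))K}$.

Take an extremal matrix $Q$ of order $K-1$, and form the $\pm1$ matrix
$$Q'=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2Q\end{pmatrix}.$$
By the Schur complement formula, $Q'$ is invertible and its inverse has lower right block $-Q^{-1}/2$. After permuting the rows of $Q'$, the solution of $Q'\beta=e_1$ has $\|\beta\|_1\ge K^{(1/2-o(1))K}$.

Let $c_i$ be column $i$ of $Q'$, negated if $\beta_i<0$, and let $\lambda_i=|\beta_i|/\|\beta\|_1$. This is an amplifier with $c_i\in\{-1,1\}^K$ and gain
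$$\Lambda_K=\|\beta\|_1\ge K^{(1/2-o(1))K}. \tag{2}$$

### D.2 The Case $v\ge\sqrt p$

Let $K=\min\{p-1,\lfloor\log_4v\rfloor\}$. Then $K\to\infty$ with $p$, and for large $p$,
$$4^K\le v\le K^{(1-\zeta/2)K}. \tag{3}$$

Use $K$ rules for $u$. The remaining rules are identical copies of one mask rule $a$. Put $\pi=1/K$ and define $\mu$ as follows.

* With probability $2\pi$, $a$ is a uniform sign and $u$ is independent and uniform on $\{-1,1\}^K$.
* Otherwise $a=0$, and $u$ equals each of $\pm c_i$ with conditional probability $\lambda_i/2$.

Choose $w$ with $w\cdot c_i>0$ for all $i$. Let $f^\pm=a$ where $a\ne0$, and $f^\pm=\pm\operatorname{sign}(w\cdot u)$ elsewhere. Both are weighted votes, with a large weight on $a$. They are opposite on a $1-2\pi$ fraction of $X$, so every prediction $g$ has
$$d(f^+,g)+d(f^-,g)\ge2(1-2\pi)\log2 .$$
This exceeds $2\delta$ for large $p$.

Apply Lemma 4 with $\nu$ uniform on $\{-1,1\}^K$. Here $D(u)=2^{K+1}\mu(0,u)\operatorname{sign}(w\cdot u)$. It is odd, so $D_0=D_2=0$. Also $\|D\|\le2^{K/2+1}$. Since
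$$\mathbb E_\nu[Du]=2(1-2\pi)\sum_i\lambda_ic_i,$$
we have $\|D_1\|\le2/\Lambda_K$. The total variation distance is therefore at most
$$\frac{2\sqrt{2Kv}}{\Lambda_K}+\frac{2^{K/2+1}(2K)^{3/2}}{\sqrt v}.$$
Both terms tend to $0$ by (2) and (3), and the two-point argument applies.

### D.3 The Case $v<\sqrt p$

Take $p$ points, and let rule $j$ vote $+1$ on $x_j$ only. Every labeling in $\{-1,1\}^p$ is a weighted vote. Choose one uniformly.

Given the sample and the prediction $g$, the labels of at least $p-v$ points are still uniform. The probability that $g$ assigns to these labels has mean at most $2^{-(p-v)}$. By Markov's inequality, with probability at least $1/2$,
$$d(\eta,g)\ge\Big(1-\frac{v+1}p\Big)\log2>\delta .$$
So the method fails with probability at least $1/2$ on some fixed labeling. ∎

## E Proof of Theorem 6(a)

Fix $B\ge2$, and put $L=\lceil B^2/q\rceil$ and $\Gamma=\Gamma_L$. We will approximate $g^{(\theta)}$ within divergence $O(1/B)$, using weights bounded independently of $\theta$. By compactness this extends to all of $\mathcal G$.

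Order the rules so that $|\theta_1|\ge|\theta_2|\ge\cdots$. The *head* consists of the indices $0\le j\le L$, and the *tail* of any that remain. Write $s=s_\theta$ and $\sigma^2=q\sum_{j>L}\theta_j^2$.

### E.1 Anticoncentration

We claim that if $\sigma>0$, then
$$\Pr(|s|\le\sigma/B)\le3/B. \tag{4}$$

Suppose first that $|\theta_L|>\sigma/B$. Condition on the tail votes and on which head rules vote. The number $Z$ of these is $\mathrm{Binomial}(L,q)$. By the Erdős-Littlewood-Offord inequality, an open interval of length $2|\theta_L|$ contains $s$ with conditional probability at most
$$\binom Z{\lfloor Z/2\rfloor}2^{-Z}\le(Z+1)^{-1/2}.$$
The mean of this bound is at most $((L+1)q)^{-1/2}\le1/B$.

Suppose instead that $|\theta_L|\le\sigma/B$. Then $\sum_{j>L}\mathbb E|\theta_jh_j|^3\le\sigma^3/B$. By the Berry-Esseen theorem, the tail sum is within Kolmogorov distance $1/B$ of $N(0,\sigma^2)$. Conditioning on the head gives (4).

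### E.2 Reducing the Weights

Let $\xi=\min\{1,B^2/\sigma\}$, with $\xi=1$ if $\sigma=0$. Write $\xi s=U+W$, where $U$ is the head part and $W$ the tail part. Then $\mathbb EW^2\le B^4$.

Apply Lemma 2 to $U$ with $R=\Gamma B^5$, obtaining $U'$. Let $\theta'$ be the weight vector of $s'=U'+W$. Its head has $\ell_1$ norm at most $\Gamma R=\Gamma^2B^5$. Its tail has $\ell_2$ norm at most $B^2/\sqrt q$. We bound $\mathbb E\,\mathrm{kl}(s,s')$ on three events that cover all cases.

* **$|U|<R$.** Here $s'=\xi s$, and the divergence is zero if $\xi=1$. Otherwise (1) bounds it by $(1+|\xi s|)e^{-|\xi s|}$, and (4) gives $\Pr(|\xi s|\le B)\le3/B$. The contribution is at most $3/B+(1+B)e^{-B}$.
* **$|U|\ge R$ and $|W|\le R/2$.** The scores $s$ and $s'$ share a sign and have magnitude at least $R/2$. Also $|s'|\le2\Gamma R$. By (1), the contribution is at most $3\Gamma Re^{-R/2}=3R^2e^{-R/2}/B^5$.
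* **$|W|>R/2$.** By (1), the divergence is at most $1+\Gamma R+|W|\le8\Gamma W^2/R$. The contribution is at most $8/B$.

The total is $O(1/B)$. Choose $B=O(1/\delta)$ to make it at most $\delta/2$.

For $v\ge\tau/q$ we have $\epsilon_j\le4\sqrt{q_j\tau/v}$. Using Cauchy-Schwarz on the tail,
$$\sum_j\epsilon_j|\theta'_j|\le4\sqrt{\tau/v}\,\big(\Gamma^2B^5+B^2\sqrt p\big).$$
By Lemma 1, $v=O_\delta(\tau p+\tau\Gamma^4)$ suffices. To finish, use $\tau\Gamma^4\le\tau^2+\Gamma^8$ and $\Gamma=(2/q)^{O_\delta(1/q)}$. ∎

## F Proof of Theorem 6(b) and (c)

Let $\ell=1/q$ be large. All $o(\cdot)$ terms refer to $\ell\to\infty$.

### F.1 Arranging the Rules

A *group* is a set of rules of equal coverage. Its coverage is the sum of theirs. We use disjoint groups, arranged as one mask group and stages $t=1,\dots,T$.

Stage $t$ has an amplifier $(c_{t,i},\lambda_{t,i})_i$ of size $K_t$ and gain $\Lambda_{(t)}$. It has one group of coverage $\gamma_t$ for each of the amplifier's coordinates. Set
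$$K=\Big\lfloor\frac{\ell}{\log^2\ell}\Big\rfloor,\qquad T_1=\lceil(K+1)\log_2(2\ell)\rceil,\qquad T_2=\Big\lfloor\frac{\ell/8-2T_1-1}K\Big\rfloor,\qquad T=T_1+T_2 .$$
Then $T_1=o(\ell)$ and $KT_2=(1-o(1))\ell/8$.

The first $T_1$ stages use the amplifier $(1,-1),(0,1)$ with equal weights, which has size $2$ and gain $2$. The other stages use the amplifier of size $K$ from (2).

Choose an integer $J$ with $2^Jq\in(1/200,1/100]$, and let
$$\gamma_t=q\max\{1,\,2^{J-\lfloor(t-1)/3\rfloor}\}.$$
The $\gamma_t$ are nonincreasing. Since $T_1\ge3J$, they equal $q$ in all stages of size $K$. The mask has coverage $q\lfloor\ell/4\rfloor\in[1/8,1/4]$.

The groups of the first $3J$ stages have total coverage at most $12\cdot2^Jq<1/8$. The groups of the later stages have total coverage at most $1/8$. Including the mask, the total is at most $1/2$. So all these rules abstain together with probability at least $1/2$.

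For (b), build every group from rules of coverage $q$. This uses at most $\ell/2\le p$ rules. For (c), set $\ell=8p$ and make every group a single rule. This uses $1+2T_1+KT_2\le p$ rules. In both cases, any remaining rules have coverage $q$ and are called *unused*.

Define masses
$$\alpha_1=\alpha=\frac1{2\cdot400^3},\qquad\alpha_{t+1}=\alpha_t/\Lambda_{(t)} .$$
For every stage,
$$\alpha_t\le\tfrac12(\gamma_t/2)^{K_t+1}. \tag{5}$$
For $t\le T_1$ this follows from $\gamma_t\ge2^{-(t-1)/3}/200$. For $t>T_1$ it follows from $\alpha_t\le\alpha2^{-T_1}\le\frac12(q/2)^{K+1}$. Moreover, by (2),
$$\alpha_{T+1}\le\Lambda_K^{-T_2}\le\ell^{-(1/16-o(1))\ell}. \tag{6}$$

### F.2 A Priority Labeling

For stage $t$, choose $w_t$ with $w_t\cdot c_{t,i}>0$ for all $i$. Give each rule the entry of $w_t$ that belongs to its group, and give the mask rules weight $1$. Perturb the weights slightly, so that within each stage and within the mask no nonzero vote vector has score zero. Keep the perturbation small enough that nonzero scores keep their signs.

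Inspect the mask first, and then stages $T,T-1,\dots,1$. Let $f$ be the sign of the score of the first of these in which some rule votes. Let $f=0$ if there is none. Scaling the blocks of weights by rapidly decreasing factors shows that $f$ is a weighted vote, so $f\in\mathcal G$. It is also odd: $f(-h)=-f(h)$.

### F.3 A Noisier Labeling with Almost the Same Moments

Say that a group *votes* $\pm1$ if exactly one of its rules votes, with that sign. Say that it votes $0$ if all its rules abstain. Let $E_{t,i}$ be the event that

* the groups of stage $t$ vote $c_{t,i}$,
* the first group of stage $t-1$ votes $-1$, if $t>1$, and
* every other group, including the mask, votes $0$.

These events are disjoint, and $f=1$ on each of them. On their mirror images $-E_{t,i}$, $f=-1$. Each event requires a nonzero vote from at most $K_t+1$ groups, all of coverage at least $\gamma_t$. By (5),
$$\Pr(E_{t,i})\ge\tfrac12(\gamma_t/2)^{K_t+1}\ge\alpha_t .$$
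We can therefore define an odd labeling
$$z=f-\sum_{t,i}\frac{\alpha_t\lambda_{t,i}}{\Pr(E_{t,i})}\big(\mathbf 1_{E_{t,i}}-\mathbf 1_{-E_{t,i}}\big).$$

For $\beta\in[0,1]$, a label with mean $\pm(1-\beta)$ has entropy at least $\beta\log2$. The contribution of stage 1 alone gives
$$H(z)\ge H(f)+2\alpha\log2\ge H(f)+\alpha. \tag{7}$$

Let $\bar e_t$ be the uniform probability vector on the rules in the first group of stage $t$, and let $\bar e_0=0$. When a group votes, the voting rule is uniform within the group. Unused rules have mean zero on every $E_{t,i}$. The amplifier identity thus gives
$$\sum_i\alpha_t\lambda_{t,i}\,\mathbb E[h\mid E_{t,i}]=\alpha_{t+1}\bar e_t-\alpha_t\bar e_{t-1}.$$
The sum over $t$ telescopes. Since $m_0(f)=m_0(z)=0$,
$$m(f)-m(z)=2\alpha_{T+1}\,\bar e_T. \tag{8}$$
The first group of stage $T$ is a single rule of coverage $q$. Only that rule's moment changes.

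### F.4 Moving into $\mathcal G$

For $\omega\in[0,1]$, let $g_\omega\in\mathcal G$ have the moments of $(1-\omega)f+\omega z$. This path is continuous and starts at $g_0=f$. It has three further properties.

*Each $g_\omega$ is odd.* The labeling $h\mapsto-g_\omega(-h)$ is in $\mathcal G$ and has the same moments, so it equals $g_\omega$.

*Each $g_\omega$ equals $f$ where the mask votes.* Let $s$ be the mask's score. By (8), $\mathbb E[(f-g_\omega)s]=0$. The integrand is nonnegative, because $f=\operatorname{sign}s$ wherever $s\ne0$. So it vanishes everywhere.

*The endpoint is far from $f$.* Where $f=\pm1$, the entropy of $g_1$ is at most $\sqrt{2|g_1-f|}$. Where $f=0$, it is at most the entropy of $f$. Since $g_1$ maximizes entropy given the moments of $z$, (7) yields
$$\alpha\le H(g_1)-H(f)\le\sqrt{2\|g_1-f\|}.$$

By continuity, some $g=g_\omega$ has $\|g-f\|=\rho$, where $\rho=\alpha^2/2$. If $\delta_0<\rho^2/8$, Pinsker's inequality shows that no prediction is within $\delta_0$ of both $f$ and $g$.

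### F.5 The Tables Are Close

Apply Lemma 4, with $\nu$ the law of the votes outside the mask. Here $\pi\ge(1-e^{-1/8})/2\ge1/18$ and
$$D=\Pr(a=0)\,(f-g)(0,\cdot),$$
so $\|D\|\le\rho$.

Since $D$ is odd, $D_0=0$, and $D_1$ lies in the span of the orthonormal functions $h_j/\sqrt{q_j}$. Its coefficients are $(m_j(f)-m_j(g))/\sqrt{q_j}$. By (8), $\|D_1\|\le2\alpha_{T+1}\sqrt\ell$. The total variation distance is therefore at most
$$12\,\alpha_{T+1}\sqrt{\ell v}+36\rho .$$
By (6), this is below $1/3$ for all $v\le\ell^{(1/8-o(1))\ell}$. The two-point argument proves (c), where $\ell=8p$, and the second bound in (b).

### F.6 The Linear Term

This step is a standard use of Fano's inequality. For $b\in\{-1,1\}^p$, let
$$s_b=\frac{b\cdot h}{\sqrt{pq}},\qquad\eta_b=\tanh(s_b/2).$$
Each weight has magnitude at most $1$. With rule $j$ omitted, the score lies in $[-2,2]$ with probability at least $3/4$. It follows that $b_j\,m_j(\eta_b)\ge c\sqrt{q/p}$ for an absolute constant $c>0$.

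The Varshamov-Gilbert bound gives at least $e^{p/8}$ sign vectors at pairwise Hamming distance at least $p/4$. By Bessel's inequality, their labelings are at pairwise $L^2$ distance at least $c$. The KL divergence between the laws of one labeled point under $b$ and $b'$ is at most $\mathbb E(s_b-s_{b'})^2/8\le1/2$.

If $\delta_0<c^2/8$, a method that reaches $\delta_0$ identifies $b$ with probability at least $2/3$. Fano's inequality bounds that probability by
$$\frac{v/2+\log2}{p/8},$$
which is below $2/3$ when $v\le p/10$ and $p$ is large. ∎

## G Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Clip each accuracy, and the class frequency, to $[\beta,1-\beta]$, where $\beta=\delta/(4(p+1))$. Each clipping costs at most $2\beta$ in the KL divergence of the joint law of $(h,y)$.

The posterior of the clipped model is $g^{(\theta')}$, whose weights are the log-odds of the clipped parameters. So $\|\theta'\|_\infty\le\log(1/\beta)$, and the chain rule gives $d(\eta,g^{(\theta')})\le\delta/2$. Apply Lemma 1 with $\epsilon_j\le4\sqrt{\tau/v}$. ∎

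**Proof of Lemma 8.** Given the sampled points, the probability of a label sequence under $g^{(\theta)}$ depends on the labels only through $\hat m$. By continuity this holds throughout $\mathcal G$. The method draws a label sequence uniformly among those with the observed $\hat m$. The result has the same law as the original labeled sample.

The family $\{g^{(\theta)}\}$ has pseudo-dimension at most $p+1$. By Haussler (1995), it and its closure have an $L^1(\mu)$ cover of radius $\delta^2$ and size $(1/\delta)^{O(p)}$. Multiply each member of the cover by $1-\delta$, and call the resulting set $\mathcal F$. If $\mathbb E|\eta-\phi|\le\delta^2$, then
$$d(\eta,(1-\delta)\phi)\le d(\eta,(1-\delta)\eta)+\mathbb E|\eta-\phi|/\delta\le3\delta .$$

Under a uniform prior on $\mathcal F$, the average $g$ of the successive Bayes predictions satisfies
$$\mathbb E\,d(\eta,g)\le\min_{\phi\in\mathcal F}d(\eta,\phi)+\frac{\log|\mathcal F|}{v}$$
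(Yang and Barron, 1999). Rescale $\delta$ by a constant and apply Markov's inequality. ∎
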